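# Boosting Linear Least Squares to Uniform Accuracy in Fewer than √n Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting for regression uses repeated calls to a weighted least-squares learner to bring every training example within a threshold of its label. For a linear class of hypotheses this task is linear programming. At inverse-polynomial accuracy, the best general bound in terms of the number $n$ of examples has been about $\sqrt n$ calls, achieved by interior-point methods. We show that the exponent $1/2$ is not optimal. Suppose that the class is linear, the learner is exact, and the booster may change both weights and labels. Then there is a randomized booster that meets any attainable threshold, up to an additive $\epsilon$ on normalized data, in $O(n^{1/2-c}\log^2(2/\epsilon))$ calls, with $c=1/25000$. The bound counts calls only. The booster is obtained from the minimax theorem, and we do not bound its computation between calls.

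**Keywords:** boosting, Chebyshev regression, linear programming, oracle complexity

## 1 Introduction

A boosting algorithm obtains a strong guarantee from a learning procedure that offers a weaker one (Freund & Schapire, 1997). In regression, the usual procedure minimizes a weighted *average* of squared errors. Zemel & Pitassi (2001) used such a procedure to make the squared error of *each* example fall below a threshold $\tau$. They proved that the fraction of examples above the threshold decays exponentially, provided that every hypothesis satisfies an exponential-moment condition. Least squares does not guarantee that condition. We ask how many calls are needed when the only assumption is that some hypothesis in the class meets the threshold.

Zemel and Pitassi also recalled the connection between boosting and linear programming, and in this problem the connection is exact. Meeting the threshold with a linear hypothesis means solving a system of linear inequalities, and a weighted least-squares fit is the linear system solved in a step of an interior-point method. Renegar (1988) showed that $O(\sqrt n\log(n/\epsilon))$ steps suffice. Smaller exponents are known at low accuracy and for special classes of programs. Adil, Jiang & Kyng (2024) describe acceleration at high accuracy as a major open problem, and ask whether it can be achieved or ruled out in various computational models.

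We show that it can be achieved in the model natural to boosting, where the class is accessible only through the learner and the cost is the number of calls. Our booster is randomized, changes labels as well as weights, and makes $O(n^{1/2-c}\log^2(2/\epsilon))$ calls for every linear class. Thus no $\sqrt n$ lower bound holds for randomized methods in this model. We claim no improvement in the running time of linear programming.

We first summarize earlier methods. We then introduce an objective function and an algorithm that minimizes it, prove convergence, and compare the resulting bound with the known ones.

## 2 A Brief Summary of Least-Squares Boosting Methods

We identify a hypothesis with its vector $f\in\mathbb R^n$ of predictions on the training examples. A linear class is then a real subspace $V\subseteq\mathbb R^n$, unknown to the booster. Given positive weights $w$ and labels $b$, the learning procedure returns

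$$\mathbf{WeakLearn}(w,b)=\arg\min_{f\in V}\sum_i w_i(f_i-b_i)^2 .$$

The final hypothesis must lie in $V$, as a weighted mean of hypotheses does. Combination by medians (Kégl, 2003) leaves the class and does not solve the linear program.

Reweighting for uniform approximation goes back to Lawson (1961), and changing the labels is the basis of residual fitting (Friedman, 2001). Exponential reweighting takes $\tilde O(\sqrt n)$ calls at constant accuracy. Christiano et al. (2011) reduced this to $\tilde O(n^{1/3})$. Later work reached $\tilde O(n^{1/3}\epsilon^{-2/3})$ calls (Ene & Vladu, 2019; Carmon et al., 2020), which exceeds $\sqrt n$ once $\epsilon<n^{-1/4}$.

At high accuracy, Lee & Sidford (2014) replaced $\sqrt n$ by $\sqrt{\dim V}$, up to logarithms. Mądry (2013) obtained a smaller exponent for unit-capacity flows. Random sketches have been used to make interior-point steps cheaper (Lee, Song & Zhang, 2019). We use a sketch to reduce the number of steps.

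Several of our tools are borrowed. We solve a Bayesian problem and then apply the minimax theorem (Yao, 1977), as Bubeck et al. (2015) did for bandit optimization. We act on samples from the posterior (Thompson, 1933). The outer loop rescales coordinates in the spirit of Chubanov (2015). Other ideas are credited where they are used.

## 3 An Objective Function for Uniform Regression

The main task is to decide which constraints of a linear program are tight. A *sorting instance* consists of a subspace $V\subseteq\mathbb R^n$ and vectors $x^*,s^*\ge0$ with

$$\langle x^*,s^*\rangle=0,\qquad \|x^*\|_1,\ \|s^*\|_1\le N .$$

These are the optimal slacks and multipliers, and $N$ is a normalization. The booster outputs a set $S$ of coordinates, and its objective is

$$J(S)=\frac1N\Big(\sum_{i\notin S}x_i^*+\sum_{i\in S}s_i^*\Big).$$

The booster is given one point of $\mathcal P=x^*+V$ and one of $\mathcal D=s^*+V^\perp$, and uses them only to compute projections. A *metric* is a positive diagonal matrix $W$. To *project $x$ in $W$* is to find the $\hat x\in\mathcal P$ minimizing $\|W(x-\hat x)\|$. To *project $s$ in $W$* is to find the $\hat s\in\mathcal D$ minimizing $\|W^{-1}(s-\hat s)\|$. Each takes one call, because $W^{-1}V^\perp$ is the orthogonal complement of $WV$.

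**Notation.** Unmarked norms are Euclidean or operator norms, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\|\cdot\|_*$ is the trace norm. The projection onto the coordinates in $H$ is $P_H$. Let $g=\max(g_0,\lceil n^{1/20000}\rceil)$ for a large integer constant $g_0$, and put

$$K=g^2,\quad \ell=g^{10},\quad \Lambda=g^{17},\quad \delta=g^{-40},\quad N=\delta^{-250},$$
$$q=\delta^{34}N,\quad m=2\ell(q+1),\quad k=\delta^{-17}q,\quad h=\delta^{47}.$$

Then $n\le N^2$ and $N/g=O(n^{1/2-1/20000})$. The symbol $\lesssim$ hides absolute constants and fixed powers of $\log g$, and $o(1)$ refers to $g\to\infty$.

**The posterior.** Until Section 4.4, the instance is drawn from a known, finitely supported prior. The algorithm proceeds in steps. Let $\mathcal F_t$ be its history before step $t$, and let $(x_t,s_t)=\mathbb E[(x^*,s^*)\mid\mathcal F_t]$.

Requests and answers are rounded to a fine grid that depends on $g$ but not on the prior. All vectors, metrics and coefficients in the identities below are bounded in terms of $g$. The errors that rounding introduces into these identities therefore tend to zero with the mesh, uniformly in the prior. We choose the mesh so that the slack in our constants absorbs them, and omit them from the formulas.

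**Regular times.** We use a form of the standard determinant potential.

**Lemma 1.** *Let $B$ be a matrix with row norms $Q_i$, and let $\lambda>0$. Applying Gram–Schmidt, without normalization, to the columns of $\binom{B}{\lambda I}$ gives orthogonal vectors $(Bc_j,\lambda c_j)$. Here $c_j$ depends only on the first $j$ columns, its $j$th entry is 1, and its later entries are 0. Call $j$ short if the $j$th vector has squared length at most $2\lambda^2$. The number of other indices is at most*

$$\frac3\lambda\sum_i\frac{Q_i^2}{\lambda+Q_i}.$$

**Proof:** Divide the squared lengths by $\lambda^2$. Each ratio is at least 1. Their product is $\det(I+BB^\top/\lambda^2)$, which is at most $\prod_i(1+Q_i^2/\lambda^2)$ by Hadamard's inequality. Now use $\log_2(1+u^2)\le3u^2/(1+u)$. ∎

Consider a stretch of steps, each of which projects $(x_t,s_t)$ in $W$. Apply Lemma 1 with $\lambda=K$ to the columns $W(x_t-x_{t-2})$, separately for even and odd $t$. Do the same for $W^{-1}(s_t-s_{t-2})$. Time $t$ is *$W$-regular* if both of its columns are short. The first two times are not regular.

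A point is *known at time $t$* if it is an affine combination of projections onto $\mathcal P$, or of projections onto $\mathcal D$, returned before step $t$. It lies in that affine space for every instance consistent with $\mathcal F_t$.

**Lemma 2.** *In such a stretch the following hold.*

*(a) The residuals $r_t=W(x_t-\hat x_t)$ are mutually orthogonal, and so are the dual residuals.*

*(b) If $t$ is $W$-regular, there are $\check x\in\mathcal P$ and $\check s\in\mathcal D$, known at time $t-1$, with $\|W(x_t-\check x)\|\le2K$ and $\|W^{-1}(s_t-\check s)\|\le2K$. In particular $\|r_t\|\le2K$.*

*(c) Let $\check x\in\mathcal P$ and $\check s\in\mathcal D$ be known at time $t$. If $(x,s)$ and $(x',s')$ are convex combinations of the pairs $(x^*,s^*)$ of instances consistent with $\mathcal F_t$, then*

$$\langle x,s'\rangle+\langle x',s\rangle=\langle x-\check x,s'-\check s\rangle+\langle x'-\check x,s-\check s\rangle .$$

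*In particular $\langle x_t,s_t\rangle\le4K^2$ at a $W$-regular time.*

**Proof:** (a) For $u<t$, every instance consistent with $\mathcal F_t$ satisfies $\langle r_u,W(x^*-\hat x_u)\rangle=0$. Averaging replaces $x^*$ by $x_t$. The claim follows because $W(x_t-\hat x_u)\in r_t+WV$.

(b) The short vector $Bc_j$ has the form $W(x_t-\sum_{u\le t-2}\alpha_ux_u)$ with $\sum\alpha_u=1$. Put $\check x=\sum\alpha_u\hat x_u$. Then $W(x_t-\check x)$ and $Bc_j$ have the same component in $WV$. Their remaining components are $r_t$ and $r_t-\sum\alpha_ur_u$, and by (a) the first is no longer than the second. The dual case is identical.

(c) Expanding $\langle x^*-\check x,s^*-\check s\rangle=0$ gives $\langle x^*,\check s\rangle+\langle\check x,s^*\rangle=\langle\check x,\check s\rangle$. This survives averaging. Substitute it for both pairs in the right side. ∎

Steps that merely project the posterior mean thus bring the overlap $\langle x_t,s_t\rangle$ down to $4K^2$. To make $J$ small we need an overlap of $o(1)$. The algorithm closes this gap by *rehearsing* its next $\ell$ steps on a sample from the posterior, which costs no calls, and submitting only their average to the learner.

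**Boosting Algorithm for Sorting**

1. Input: a prior, and **WeakLearn** for $V$.
2. Sketch: draw $\delta^{-16}$ pairs of groups, each group consisting of $k$ independent random sign vectors. Project each vector orthogonally onto $V$.
3. Repeat $\lfloor N/(gm)\rfloor$ times:
   - **Prepare.** To *probe* $i$ is to project the coordinate vector $e_i$ orthogonally onto $V$. Take steps that project $(x_t,s_t)$ in $I$ and probe every unprobed $i$ with $\max(x_{t,i},s_{t,i})>K$. Stop when there is no such $i$ and $t$ is $I$-regular with respect to the whole run.
   - **Choose metrics.** With $(x,s)$ the current posterior mean, put
   $$X=\{i:x_i\ge h,\ x_i\ge s_i\},\qquad Y=\{i:s_i\ge h,\ s_i>x_i\}.$$
   Let $A$ have entries $a_i=1/\lceil x_i/K\rceil$ on $X$, $a_i=\lceil s_i/K\rceil$ on $Y$, and 1 elsewhere. Obtain $A_X$ from $A$ by multiplying the entries on $X$ by $\delta$. Obtain $A_Y$ from $A$ by dividing the entries on $Y$ by $\delta$.
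   - **Run a window of $m$ steps.** Call a time *regular* if it is regular, with respect to this window, for $A$, $A_X$ and $A_Y$. Step $t$ tosses a fair coin and projects $(x_t,s_t)$ in $I,A,A_X,A_Y$. If at least $\ell$ steps of the window remain, it also does the following.
     - Draw an instance from the posterior given $\mathcal F_t$. Simulate steps $t,\dots,t+\ell-1$ on it, with the first coin set to tails.
     - Let $(\bar x',\bar s')$ be the average of the simulated posterior means over the simulated regular times in $(t,t+\ell]$, or $(x_t,s_t)$ if there are none.
     - If the real coin is heads, project $\bar x'$ in $A_X$ and $\bar s'$ in $A_Y$.
4. Output $S=\{i:x_i>s_i\}$ for the final posterior mean.

A rehearsal has no effect on a step with tails. Its definition therefore refers only to rehearsals at later steps, and the algorithm is well defined by backward induction in each window. By construction:

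> **(R)** Given $\mathcal F_t$, the rehearsal has the law of the real continuation conditioned on tails at step $t$.

In particular, a nonnegative quantity has at most twice the expectation in a rehearsal that it has in the real continuation.

## 4 Proof of Convergence

**Theorem 1.** *There is a randomized algorithm that makes $O(n^{1/2-1/20000})$ calls and satisfies $\mathbb E\,J(S)\le1/30$ on every sorting instance.*

**Theorem 2.** *Let $c=1/25000$. For every $n\ge2$ and $0<\epsilon\le1$ there is a randomized algorithm with the following property. It is given intervals $[\alpha_i,\beta_i]\subseteq[-1,1]$ and access to* **WeakLearn** *for a subspace $V\subseteq\mathbb R^n$ that meets $\prod_i[\alpha_i,\beta_i]$. It makes $O(n^{1/2-c}\log^2(2/\epsilon))$ calls. With probability at least $1-1/n$, it returns $f\in V$ with $\alpha_i-\epsilon\le f_i\le\beta_i+\epsilon$ for all $i$.*

Neither theorem restricts the computation between calls. For regression with labels $y_i$ and threshold $\tau$, the intervals are $[y_i-\sqrt\tau,\,y_i+\sqrt\tau]$, scaled to lie in $[-1,1]$.

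The proof selects a window in which the posterior mean moves little. Its movements there are nearly sparse, apart from coordinates that were already large. The central step, Lemma 5, uses the sketch to show that rehearsed averages are then close to the *true* spaces $\mathcal P$ and $\mathcal D$.

### 4.1 Choosing a window

**Lemma 3.** *Let $(Z_t)$ be a finite martingale in $[0,N]$ that starts at $a$ and ends at $Z$. Put $Q^2=\sum_t(Z_{t+1}-Z_t)^2$ and $\mathcal E=\mathbb E[Z\log(Z/a)]$. Then*

$$\mathbb E\frac{Q^2}{a+Q}=O(\mathcal E),\qquad \mathbb E\,Q\lesssim a+N^{-4},\qquad \mathbb E|Z-a|\le2\sqrt{a\mathcal E}.$$

**Proof:** We may assume $a>0$. We have $\varphi(u,v):=u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$. With Cauchy–Schwarz this gives the third claim. By telescoping it also gives $\mathbb E\,\Xi\le\mathcal E$ for $\Xi=\sum_t(\sqrt{Z_{t+1}}-\sqrt{Z_t})^2$.

Let $\bar Z=\max_tZ_t$, so that $Q^2\le4\bar Z\,\Xi$. If $\bar Z\le4a$, then $Q^2/a\le16\,\Xi$. Otherwise use $Q\le\bar Z+\Xi$. Doob's inequality gives $u\Pr(\bar Z\ge u)\le2\mathbb E[Z;Z\ge u/2]$. Integrating,

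$$\mathbb E[\bar Z;\bar Z>4a]\le2\,\mathbb E\big[Z(1+\log(Z/2a));\,Z\ge2a\big]=O(\mathbb E\,\varphi(Z,a))=O(\mathcal E).$$

This proves the first claim. The second follows from $Q\le a+Q^2/(a+Q)$ and $\mathcal E\le a\log(N/a)\lesssim a+N^{-4}$. ∎

We first count calls. By Lemmas 1 and 3, the expected number of times that are not $I$-regular is $\lesssim N/K$. (Lemma 1 also bounds their number up to time $t$ by $O(nN\sqrt t)$, so the length of the run is bounded in terms of $g$.) By Doob's inequality the expected number of probes is at most $2N/K$. The sketch takes $2\delta^{-16}k=2\delta N$ calls. Including the windows, the expected total is $O(N/g)$.

The expectation of $\sum_i(x_{t,i}\log x_{t,i}+s_{t,i}\log s_{t,i})$ is nondecreasing, and its total increase is $\lesssim N$. Hence in some window it increases by $\lesssim gm$. Fix the index of that window, and number its times $0,\dots,m$. We treat the primal side. The dual side is the same with $s,V^\perp,A^{-1},A_Y^{-1},Y$ in place of $x,V,A,A_X,X$.

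Let $Q_i(t)^2=\sum_{u<t}(x_{u+1,i}-x_{u,i})^2$ and $Q_i=Q_i(m)$. On $Y$ we have $a_i\le2s_{0,i}/h$, so $\sum_{i\in Y}a_ix_{0,i}\le8K^2/h$ by Lemma 2(c). Lemma 3, applied conditionally on $\mathcal F_0$, gives

$$\mathbb E\sum_i\frac{Q_i^2}{x_{0,i}+Q_i}\lesssim gm,\qquad \mathbb E\sum_{i\in Y}a_iQ_i\lesssim\delta^{-48}. \tag{4.1}$$

It also gives $\mathbb E\|x_m-x_0\|_1\lesssim\sqrt{Ngm}$. By Doob's inequality,

$$\max_t\|x_t-x_0\|_1\le N/g\quad\text{with probability }1-o(1). \tag{4.2}$$

Let $W$ be $A$, $A_X$ or $A_Y$. Outside $Y$ we have $W_i\le1$ and $W_ix_{0,i}\le K$. On $Y$ we have $W_i\le a_i/\delta$. Thus (4.1) implies

$$\mathbb E\sum_i\frac{(W_iQ_i)^2}{K+W_iQ_i}\lesssim gm. \tag{4.3}$$

By Lemma 1, the expected number of irregular times in the window is $\lesssim m/g$.

### 4.2 Blocks

Take $q$ consecutive blocks $(t_j-\ell,\,t_j+\ell]$ in the window. Among the $2\ell$ offsets, choose one for which the expected number of $j$ with $t_j+1$ irregular is $\lesssim q/g$. A block is *full* if each of its halves contains at least $\ell/2$ regular times. The expected number of other blocks is $\lesssim q/g$.

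For a full block, let $\bar x_j^-$ and $\bar x_j^+$ be the averages of $x_t$ over the regular times in its two halves, and put $v_j=A(\bar x_j^+-\bar x_j^-)$. For other blocks put $v_j=0$. Let $\Pi$ be the orthogonal projection onto $(AV)^\perp$. By Lemma 2, the vectors $\Pi v_j$ are orthogonal, and for full blocks

$$\|\Pi v_j\|\le4g^{-3},\qquad \|\Pi A(\bar x_j^--x^*)\|\le4g^{-3}. \tag{4.4}$$

Each $v_j$ combines the scaled increments in its block with coefficients in $[0,1]$. Row $i$ of the matrix $(v_1,\dots,v_q)$ therefore has norm at most $\sqrt{2\ell}\,a_iQ_i$. Apply Lemma 1 to this matrix with $\lambda=\Lambda$. By (4.3), the expected number of indices that are not short is $\lesssim gm\sqrt\ell/\Lambda\lesssim q/g$.

Call a block *usable* if it is full and its index is short. If block $j$ is usable and the coin at $t_j$ is tails, put

$$z_j=\frac1{2\Lambda}\sum_{i\le j}c_{j,i}v_i .$$

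Otherwise put $z_j=0$. Define

$$F=\{i\in X:x_{0,i}\ge\delta^2\},\qquad u_j=P_{F^c}z_j,\qquad M=\sum_ju_ju_j^\top .$$

Define $z_j'$ and $u_j'$ by the same rules, using the real history up to $t_j$ followed by the rehearsal made at $t_j$. Put $M'=\sum_ju'_ju_j'^\top$.

**Lemma 4.**

*(a) We have $\|z_j\|,\|z_j'\|\le1$, $\|\Pi z_j\|\le3\sqrt\delta$, and $M\preceq I$.*

*(b) We have $\mathbb E[M'\mid\mathcal F_0]=2\,\mathbb E[M\mid\mathcal F_0]$ and $\mathbb E\|M'\|\lesssim1$.*

*(c) There are random sets $G,G'$ of size at most $\delta^{-5}q$ such that*

$$\mathbb E\operatorname{tr}(P_{G^c}M)+\mathbb E\operatorname{tr}(P_{G'^c}M')\lesssim\delta^2q,$$

*and $\Pr(i\in G\mid\mathcal F_0)\lesssim\delta^{45}$ whenever $i\notin X$.*

**Proof:** (a) The short Gram–Schmidt vectors are orthogonal and have squared length at most $2\Lambda^2$. This gives the bounds on $\|z_j\|$, $\|z'_j\|$ and $M$. It also gives $\sum_{j\text{ short}}c_jc_j^\top\preceq2I$. The bound on $\Pi z_j$ then follows from (4.4).

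(b) The identity is (R). For the norm we use the matrix exponential supermartingale (Tropp, 2011). For adapted $n\times n$ matrices $0\preceq B_j\preceq I$ and real $\theta$, it gives

$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum B_j-(e^\theta-1)\sum\mathbb E[B_j\mid\text{past}]\Big)\le n .$$

Let $R=\sum_j\mathbb E[u_ju_j^\top\mid\mathcal F_{t_j}]$. With $B_j=u_ju_j^\top$ and $\theta=-1$, Jensen's inequality gives $(1-1/e)\mathbb E\|R\|\le1+\log n$. With $B_j=u_j'u_j'^\top$ and $\theta=1$, it gives $\mathbb E\|M'\|\le\log n+2(e-1)\mathbb E\|R\|$.

(c) Let $G(t)=\{i\notin F\cup Y:Q_i(t)\ge\delta^2\}$ and $G=G(m)$. Outside $F\cup Y$ we have $x_{0,i}<\delta^2$ and $a_i=1$. So (4.1) yields

$$\mathbb E\sum_{i\notin F\cup Y}\min(Q_i,\delta^2)^2\lesssim\delta^2gm,\qquad \mathbb E|G|\lesssim\delta^{-3}q .$$

Fix $i\notin F\cup Y$. The blocks with $i\notin G(t_j+\ell)$ form an initial segment, on which $\sum_jv_{j,i}^2\le2\ell\min(Q_i,\delta^2)^2$. Each $c_j$ involves only blocks up to $j$, and $\sum_{j\text{ short}} c_jc_j^\top\preceq2I$. On this segment, therefore,

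$$\sum_ju_{j,i}^2\le\ell\Lambda^{-2}\min(Q_i,\delta^2)^2 .$$

For $i\in Y$, the sum over all blocks is at most $\min(1,a_i^2Q_i^2)\le a_iQ_i$. Consequently

$$\mathbb E\sum_j\|P_{G(t_j+\ell)^c}\,u_j\|^2\lesssim\delta^2q .$$

Let $G'_j\supseteq G(t_j)$ be the rehearsed version of $G(t_j+\ell)$, and let $G'=\bigcup_jG_j'$. By (R), the last display also holds for $u'_j$ and $G'_j$. Applying (R) to the disjoint increments $G(t_j+\ell)\setminus G(t_j)$ gives $\mathbb E|G'|\le3\,\mathbb E|G|$.

Replace either set by $\emptyset$ if its size exceeds $\delta^{-5}q$. This has probability $\lesssim\delta^2$, and both traces are always at most $q$. Finally, $G$ avoids $Y$, and $x_{0,i}<h$ outside $X\cup Y$. The bound on $\Pr(i\in G\mid\mathcal F_0)$ follows from Lemma 3 and Markov's inequality. ∎

Since $\|uu^\top-P_Guu^\top P_G\|_*\le2\|u\|\|P_{G^c}u\|$, part (c) implies

$$\mathbb E\|M-P_GMP_G\|_*+\mathbb E\|M'-P_{G'}M'P_{G'}\|_*\lesssim\delta q. \tag{4.5}$$

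### 4.3 From rehearsals to the true subspace

Each $z_j'$ is close to the scaled subspace of its own rehearsal. The next lemma splits $u_j'$ into a part close to the true $AV$ and a part nearly supported on $X$, where $A_X$ assigns little weight.

**Lemma 5.** *There is an $\mathcal F_0$-measurable orthogonal projection $L$ such that, with $\Omega=I-L$,*

$$\mathbb E\sum_j\Big(\|\Pi Lu_j'\|^2+\|P_{X^c}\Omega u_j'\|^2\Big)\lesssim\delta q .$$

**Proof:** *Step 1: the choice of $L$.* Put $\hat M=P_GMP_G+\delta^6P_G$. Then

$$\delta^6P_G\preceq\hat M\preceq2P_G,\qquad \operatorname{tr}\hat M\le2q,\qquad \mathbb E\|\hat M-M\|_*\lesssim\delta q. \tag{4.6}$$

Call $(X,Y,F,A)$ the *summary*. Since $|X\cup Y|\le2N/h$, the logarithm of the number of possible summaries is $\lesssim N/h=\delta^{-81}q$. Let $\mathcal G_p\subseteq\mathcal F_0$ be generated by:

- the summary;
- the answers to the probes of those $i$ with $a_i\ne1$;
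- the first $p$ pairs of groups in the sketch, with their answers.

Put $C_p=\mathbb E[\hat M\mid\mathcal G_p]$. We use an entropy pigeonhole argument, as in Raghavendra & Tan (2012) and Brandão & Harrow (2013). Pad $C_p/(2q)$ with one diagonal entry so that it has trace 1. These matrices form a martingale. The expected drop in von Neumann entropy from $p$ to $p+1$ is their expected relative entropy, and the drops sum to at most $\log(n+1)$. Relative entropy is at least half the squared trace-norm distance (the quantum Pinsker inequality; see Watrous, 2018). Hence some fixed $p<\delta^{-16}$ satisfies

$$\mathbb E\|C_{p+1}-C_p\|_*\lesssim\delta^8q .$$

Write $C=C_p$. For every $\mathcal G_{p+1}$-measurable matrix $B$ with $\|B\|\le1$, it follows that

$$|\mathbb E\operatorname{tr}(B\hat M)-\mathbb E\operatorname{tr}(BC)|\lesssim\delta^8q. \tag{4.7}$$

Let $L$ project onto the eigenspaces of $C$ with eigenvalue at most $\delta^{44}$. Then

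$$\|LCL\|\le\delta^{44},\qquad \Omega CL=0,\qquad \operatorname{rank}\Omega\le2\delta^{-44}q .$$

*Step 2: the part $\Omega u'_j$.* By (4.6) and Lemma 4(c), $\|P_{X^c}CP_{X^c}\|\lesssim\delta^{45}$. Since $\Omega C\Omega\preceq C$, the rank bound gives $\operatorname{tr}(P_{X^c}\Omega C\Omega)\lesssim\delta q$. Now (4.7), (4.6) and Lemma 4(b) give $\mathbb E\operatorname{tr}(\Omega P_{X^c}\Omega M')\lesssim\delta q$, which is the second half of the lemma.

*Step 3: what the sketch determines.* Draw a second copy of the whole experiment, conditionally independent of the first given $\mathcal G_{p+1}$. Let $\tilde\Pi$ be its projection $\Pi$. We claim that, with probability at least $1-e^{-q}$,

$$\big|\operatorname{tr}\big(B(\Pi-\tilde\Pi)B'Z\big)\big|\lesssim\delta q\,\|Z\|, \tag{4.8}$$

$$\big|\,\|P_F\Pi LP_H\|_{\rm F}^2-\|P_F\tilde\Pi LP_H\|_{\rm F}^2\,\big|\lesssim\delta^2q. \tag{4.9}$$

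These hold simultaneously for all $B,B'\in\{L,\Omega\}$, all sets $H$ of size at most $\delta^{-5}q$, and all matrices $Z$ supported on $H\times H$.

First, $\Pi\xi$ is determined by $\mathcal G_{p+1}$ for each vector $\xi$ in pair $p+1$. To see this, let $\mathcal K$ be spanned by $\xi$, the $e_i$ with $a_i\ne1$, and their projections onto $V$. Then $V=(V\cap\mathcal K)\oplus(V\cap\mathcal K^\perp)$, and $V\cap\mathcal K$ is known. The map $A$ preserves $\mathcal K$ and is the identity on $\mathcal K^\perp$. So the projection of $\xi$ onto $AV$ is its projection onto $A(V\cap\mathcal K)$. By compactness of the set of subspaces, rounded answers determine it up to an error that tends uniformly to zero with the mesh.

Let $\Sigma,\Sigma'$ be the averages of $\xi\xi^\top$ over the two groups of pair $p+1$. The two experiments thus share $\Pi\Sigma\Pi$ and $\Pi\Sigma'\Pi$, as well as $L$ and $F$. It suffices to approximate each quantity in (4.8) and (4.9) by a function of these.

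The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that, for a fixed matrix $E$, with probability at least $1-2e^{-b}$,

$$|\operatorname{tr}E(\Sigma-I)|=O\big(\|E\|_{\rm F}\sqrt{b/k}+\|E\|\,b/k\big).$$

Condition on $V$ and the first $p$ pairs. Then $\Pi,L,F$ are functions of the summary alone, and $\Sigma,\Sigma'$ have their original distribution. The summary depends on them, but we take a union bound over all its values (compare Dwork et al., 2015).

For (4.8), take $E=\Pi B'ZB\Pi$. Let $Z$ range over a $1/2$-net of the operator-norm unit ball on $H$, of size at most $5^{|H|^2}$. A sufficiently large constant multiple of $(\delta^{-5}q)^2$, used as $b$, covers all summaries, sets and net points. Replacing $\Pi$ by $\Pi\Sigma\Pi$ then has error

$$\lesssim\big(\sqrt{(\delta^{-5}q)^3/k}+(\delta^{-5}q)^2/k\big)\|Z\|\le2\delta q\,\|Z\| .$$

For (4.9), let $b$ be a large constant times $\delta^{-81}q\log g$, so that $b/k\lesssim\delta^{-64}$. Rank-one matrices $E$, and nets of the unit spheres on $H$ and $F$, give $\|P_HL\Pi\Sigma\Pi P_F\|\lesssim\delta^{-64}$. In

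$$\|P_F\Pi LP_H\|_{\rm F}^2=\operatorname{tr}(P_HL\,\Pi\,P_F\,\Pi\,L),$$

replace the first $\Pi$ by $\Pi\Sigma\Pi$. Then, conditionally on $\Sigma$, replace the second by $\Pi\Sigma'\Pi$. Both matrices $E$ involved have rank at most $|H|$ and norm $\lesssim\delta^{-64}$. The total error is $\lesssim\delta^{-99}\sqrt q+\delta^{-128}$, which is below $\delta^2q$ because $q=\delta^{-216}$. This proves the claim. Its failure event contributes negligibly to the expectations below.

*Step 4: the part $Lu_j'$.* By conditional independence, (4.7) remains valid when $B$ also depends on $\tilde\Pi$. Take $B=L\tilde\Pi P_F\tilde\Pi L$. We have $\operatorname{tr}(BC)\le\delta^{44}|F|\le\delta^{42}N=\delta^8q$. Hence

$$\mathbb E\|P_F\tilde\Pi LP_G\|_{\rm F}^2\le\delta^{-6}\,\mathbb E\operatorname{tr}(B\hat M)\lesssim\delta^2q .$$

By (4.9) the same holds for $\Pi$. Split $u_j$ into its parts on and off $G$. Using $M\preceq I$ and Lemma 4(c), we obtain

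$$\mathbb E\sum_j\|P_F\Pi Lu_j\|^2\lesssim\delta^2q. \tag{4.10}$$

Next, by (4.6), (4.8) and (4.7) in turn, the following quantities differ by $\lesssim\delta q$:

$$\mathbb E\operatorname{tr}(L\Pi\Omega M),\quad \mathbb E\operatorname{tr}(L\Pi\Omega\hat M),\quad \mathbb E\operatorname{tr}(L\tilde\Pi\Omega\hat M),\quad \mathbb E\operatorname{tr}(L\tilde\Pi\Omega C)=0. \tag{4.11}$$

Since $Lu_j=z_j-P_Fz_j-\Omega u_j$,

$$\|\Pi Lu_j\|^2=\langle\Pi Lu_j,\Pi z_j\rangle-\langle P_F\Pi Lu_j,z_j\rangle-\langle Lu_j,\Pi\Omega u_j\rangle .$$

The first term is at most $\frac12\|\Pi Lu_j\|^2+5\delta$ by Lemma 4(a). Sum over $j$ and take expectations. Bound the second term by (4.10) and Cauchy–Schwarz, and the third by (4.11). This gives $\mathbb E\operatorname{tr}(L\Pi LM)\lesssim\delta q$.

Finally, by (4.5), (4.8) and the bounds on $\|M\|$ and $\mathbb E\|M'\|$, replacing $\Pi$ by $\tilde\Pi$ changes each of $\mathbb E\operatorname{tr}(L\Pi LM)$ and $\mathbb E\operatorname{tr}(L\Pi LM')$ by $\lesssim\delta q$. Conditional independence and Lemma 4(b) give

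$$\mathbb E\operatorname{tr}(L\tilde\Pi LM')=2\,\mathbb E\operatorname{tr}(L\tilde\Pi LM).$$

Thus $\mathbb E\sum_j\|\Pi Lu'_j\|^2\lesssim\delta q$. ∎

### 4.4 Proof of Theorem 1

Choose a block $j$ uniformly at random and put $t=t_j$. With probability $1-o(1)$, time $t+1$ is regular and, by (R), the rehearsed block is usable on both sides.

Define the seminorm $|z|=\min_{v\in AV}\|A_XA^{-1}(z-v)\|$. It satisfies $|z|\le\|\Pi z\|$ and $|z|\le\delta\|z\|+\|P_{X^c}z\|$. Since $F\subseteq X$,

$$|z'_j|\le2\delta+\|\Pi Lu'_j\|+\|P_{X^c}\Omega u'_j\| .$$

Lemma 5 gives $\mathbb E|z_j'|^2\lesssim\delta$. For a usable rehearsed block,

$$A(\bar x'-x^*)=2\Lambda z_j'+A(\bar x_j^--x^*)-\sum_{i<j}c'_{j,i}v_i .$$

The last two terms are built from the real past, and $\|c'_j\|\le\sqrt2$. By (4.4) they have seminorm $O(g^{-3})$. Also $\Lambda\sqrt\delta=g^{-3}$. Let $\hat x$ be the true projection of $\bar x'$ in $A_X$, and $\hat s$ the true projection of $\bar s'$ in $A_Y$. With probability $1-o(1)$,

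$$\|A_X(\bar x'-\hat x)\|\le g^{-5/2},\qquad \|A_Y^{-1}(\bar s'-\hat s)\|\le g^{-5/2},$$

the second bound being the dual version of the first.

Condition on heads at step $t$, which at most doubles the failure probabilities. Then $\hat x$ and $\hat s$ are known at time $t+1$. Lemma 2(b) provides $\check x,\check s$, known at time $t$, with

$$\|A_Y(x_{t+1}-\check x)\|\le2K,\qquad \|A_X^{-1}(s_{t+1}-\check s)\|\le2K .$$

Every instance consistent with $\mathcal F_{t+1}$ satisfies $\langle x^*-\check x,\hat s-\check s\rangle=\langle\hat x-\check x,s^*-\check s\rangle=0$. So does the mean $(x_{t+1},s_{t+1})$. Both this mean and $(\bar x',\bar s')$ are averages over instances consistent with $\mathcal F_t$. Lemma 2(c) therefore gives

$$\langle x_{t+1},\bar s'\rangle+\langle\bar x',s_{t+1}\rangle=\langle x_{t+1}-\check x,\ \bar s'-\hat s\rangle+\langle\bar x'-\hat x,\ s_{t+1}-\check s\rangle\le4g^{-1/2}.$$

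Both terms on the left are nonnegative, so

$$\sum_i\min(x_{t+1,i},\bar s_i')\le\sqrt{n\langle x_{t+1},\bar s'\rangle}=o(N).$$

By (4.2) and (R), with probability $1-o(1)$ both $\|x_{t+1}-x_0\|_1$ and $\|\bar s'-s_0\|_1$ are at most $N/g$. The pair $(x_0,s_0)$ is independent of the coin, so we conclude that

$$\mathbb E\sum_i\min(x_{0,i},s_{0,i})=o(N).$$

By concavity this expectation cannot increase later. At the end of the run it equals $N\,\mathbb EJ(S)$. Hence $\mathbb EJ(S)\le1/100$ when $g_0$ is large.

Stop the algorithm if it exceeds 200 times our bound on its expected number of calls. Since $J\le2$, we still have $\mathbb EJ(S)\le1/50$. Fixing the random choices gives, for each finitely supported prior, a deterministic decision tree of depth $O(N/g)$ with this guarantee. The grid does not depend on the prior, so there are finitely many such trees. By the minimax theorem and compactness of the simplex over these trees, one distribution over trees has expected objective at most $1/50$ on every instance. ∎

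### 4.5 Proof of Theorem 2

*Repeated sorting.* Normalize $x^*$ and $s^*$ separately, by known bounds, so that their $\ell_1$ norms are at most 1. The coordinates that the algorithm of Theorem 1 misplaces with probability above $1/3$ have total mass at most $1/10$. Taking a coordinatewise majority over $O(\log(n/\eta))$ runs places every other coordinate of the two supports correctly, with probability $1-\eta$.

Multiply the primal coordinates by $1/2$ on the majority set and by 2 elsewhere, and scale the dual coordinates inversely. Both norm bounds fall to $1/2+(3/2)(1/10)<2/3$. A call for the rescaled subspace is a call for the original subspace with different weights and labels. Thus, from initial bounds $R$, we need $O(\log(R/\theta))$ such rounds to obtain $d>0$ with

$$d_jx_j^*\le\theta\quad\text{and}\quad s_j^*/d_j\le\theta\qquad\text{for all }j. \tag{4.12}$$

*A program whose tight constraints encode its solution.* We use a folding construction related to that of Ben-Tal & Nemirovski (2001). Let $r=\lceil\log_2(4\sqrt n/\epsilon)\rceil$. The variables are $f\in V$ and $\zeta_{i,1},\dots,\zeta_{i,r}$ for each $i$, with $\zeta_{i,0}=f_i/2$. We require nonnegativity of the $n'=2n(r+1)$ slacks

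$$f_i-\alpha_i+\epsilon,\qquad \beta_i+\epsilon-f_i,\qquad \sigma^\pm_{i,l}=\zeta_{i,l}+1\pm2\zeta_{i,l-1},$$

and minimize $\sum_{i,l}8^{-l}(\sigma^+_{i,l}+\sigma^-_{i,l})$.

The slack vectors form an affine space with direction $U\subseteq\mathbb R^{n'}$. Let $\gamma$ be the cost vector. By duality there are an optimal slack vector $x^*\ge0$ and a vector $s^*\in\gamma+U^\perp$ with $s^*\ge0$ and $\langle x^*,s^*\rangle=0$. We know one point in each affine space.

A weighted fit over $U$ costs one call for $V$. Indeed, minimizing first over $\zeta_{i,1},\dots,\zeta_{i,r}$ leaves a known, strictly convex quadratic in each $f_i$.

Let $\lambda_l^\pm$ be the entries of $s^*$ for $\sigma_{i,l}^\pm$, with $\lambda^\pm_{r+1}=0$. Stationarity in $\zeta_{i,l}$ reads

$$\lambda_l^++\lambda_l^-=2\cdot8^{-l}-2(\lambda^+_{l+1}-\lambda^-_{l+1}).$$

Backward induction gives $8^{-l}\le\lambda_l^++\lambda_l^-\le3\cdot8^{-l}$. One slack in each pair therefore vanishes at the optimum, so $\zeta_{i,l}=2|\zeta_{i,l-1}|-1\in[-1,1]$. Hence $\|x^*\|_1=O(nr)$.

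Let $x^\circ$ be the slack vector of the promised hypothesis, extended by the same recursion. Its interval slacks are at least $\epsilon$, and $\langle x^\circ,s^*\rangle=\langle x^\circ-x^*,\gamma\rangle\le n$. Together with the bounds on $\lambda_l^\pm$, this gives $\|s^*\|_1=O(n/\epsilon)$.

*Decoding.* In $O(r)$ rounds, obtain (4.12) with $2\cdot8^r\theta^2\le2^{-r}$. In each pair $\sigma_{i,l}^\pm$, one multiplier is at least $8^{-r}/2$. The member with the larger $d$ thus has $d\ge8^{-r}/(2\theta)$, and its slack is at most $2^{-r}$. We therefore know a sign for which

$$\zeta_{i,l-1}=\pm(\zeta_{i,l}+1)/2$$

holds within $2^{-r-1}$. Start from the guess $\zeta_{i,r}=0$ and substitute backward. This determines each coordinate of the optimal $f^*$ within $2^{2-r}$.

One last call, with unit weights and these estimates as labels, returns $f\in V$ with $\|f-f^*\|\le\sqrt n\,2^{2-r}\le\epsilon$. So $f$ is within $2\epsilon$ of every interval, and we run the construction with $\epsilon/2$.

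Take $\eta$ of order $1/(nr)$. The total number of calls is

$$O\big((nr)^{1/2-1/20000}\,r\log(nr)\big)=O\big(n^{1/2-c}\log^2(2/\epsilon)\big).\qquad\blacksquare$$

## 5 Comparison with Other Algorithms

The table lists numbers of least-squares solves for Chebyshev regression over a linear class of dimension $d$, with logarithms of $n/\epsilon$ omitted.

| Method | Solves | Other computation |
|---|---|---|
| Carmon et al. (2020) | $n^{1/3}\epsilon^{-2/3}$ | polynomial |
| Jambulapati, Liu & Sidford (2022) | $d^{1/3}\epsilon^{-2/3}$ | polynomial |
| Renegar (1988) | $n^{1/2}$ | polynomial |
| Lee & Sidford (2014) | $d^{1/2}$ | polynomial |
| Theorem 2 | $n^{1/2-c}$ | not bounded |

When $d$ is proportional to $n$ and $\epsilon=n^{-a}$ for a fixed $a\ge1/4$, each earlier bound in the table is at least of order $\sqrt n$. Theorem 2 improves on them by a power of $n$. It gives no improvement when $d\le n^{1-2c}$.

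The output can be checked against the labels, so an unknown optimal threshold can be found by bisection with logarithmic overhead. Since the intervals are arbitrary, the theorem also applies to any feasible bounded system $\alpha\le B\theta\le\beta$. It needs no assumption on the conditioning or structure of the matrix $B$.

## 6 Conclusion

We have shown that exact least squares over a linear class can be boosted to inverse-polynomial uniform accuracy in $n^{1/2-\Omega(1)}$ calls, by a randomized booster that reweights and relabels the examples. A single random sketch, smaller than the number of steps, is reused throughout each sorting run. It makes rehearsals on sampled classes informative about the true class.

The result has two evident limitations. The constant $c$ is very small, and we have made no attempt to optimize it or to identify the true exponent. The booster also relies on exact posterior computations and on the minimax theorem. Whether a polynomial-time booster can achieve an exponent below $1/2$ remains open. By Theorem 2, a proof that it cannot would have to use a restriction on computation, because the learner's answers already contain enough information.

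## References

[1] Adil, D., Jiang, S., & Kyng, R. (2024). Acceleration meets inverse maintenance: faster $\ell_\infty$-regression. arXiv:2409.20030.

[2] Ben-Tal, A. & Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research, 26*, 193–205.

[3] Brandão, F. & Harrow, A. (2013). Product-state approximations to quantum ground states. In *STOC*.

[4] Bubeck, S., Dekel, O., Koren, T., & Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*.

[5] Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., & Tian, K. (2020). Acceleration with a ball optimization oracle. In *NeurIPS*. arXiv:2003.08078.

[6] Christiano, P., Kelner, J., Mądry, A., Spielman, D., & Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*.

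[7] Chubanov, S. (2015). A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming, 153*, 687–713.

[8] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., & Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. In *NIPS*.

[9] Ene, A. & Vladu, A. (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. In *ICML*. arXiv:1902.06391.

[10] Freund, Y. & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55*, 119–139.

[11] Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Annals of Statistics, 29*, 1189–1232.

[12] Jambulapati, A., Liu, Y. P., & Sidford, A. (2022). Improved iteration complexities for overconstrained $p$-norm regression. In *STOC*. arXiv:2111.01848.

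[13] Kégl, B. (2003). Robust regression by boosting the median. In *COLT*.

[14] Lawson, C. L. (1961). *Contributions to the Theory of Linear Least Maximum Approximation*. PhD thesis, UCLA.

[15] Lee, Y. T. & Sidford, A. (2014). Path finding methods for linear programming. In *FOCS*.

[16] Lee, Y. T., Song, Z., & Zhang, Q. (2019). Solving empirical risk minimization in the current matrix multiplication time. In *COLT*.

[17] Mądry, A. (2013). Navigating central path with electrical flows: from flows to matchings, and back. In *FOCS*.

[18] Raghavendra, P. & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.

[19] Renegar, J. (1988). A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming, 40*, 59–93.

[20] Rudelson, M. & Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability, 18*.

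[21] Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika, 25*, 285–294.

[22] Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability, 16*, 262–270.

[23] Watrous, J. (2018). *The Theory of Quantum Information*. Cambridge University Press.

[24] Yao, A. C. (1977). Probabilistic computations: toward a unified measure of complexity. In *FOCS*.

[25] Zemel, R. S. & Pitassi, T. (2001). A gradient-based boosting algorithm for regression problems. In *NIPS 13*.
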